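# UNIVERSAL MULTI-CHANNEL MESSAGE PASSING WITH THE OPTIMAL NUMBER OF HEADS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The multi-channel graph convolution can map a generic graph signal to any target, but it uses one dense edge relation per node. Its localized version uses $k$ sparse relations, or heads. We determine how many heads are needed to keep this universality. For degrees $\delta_i$, $d$ input channels and $c$ output channels, let $\kappa$ solve $\sum_i\max(0,1-\kappa\delta_i/c)=\kappa d$. With fewer than $\kappa$ heads, almost no target can be approximated. On every graph whose maximum degree satisfies $\Delta^2=o(\min(d,\kappa))$, we prove that $(1+o(1))\kappa$ heads map almost every input exactly to every real target. Gradient flow finds the weights from a suitable initialization, heads can be traded for depth, and softmax normalization asymptotically costs one neighbor per node. For arbitrary graphs, we determine the number of heads up to a factor of two. For random directed graphs, we locate the sharp threshold for fitting an open set of targets, even when there are only one or two heads.

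## 1 INTRODUCTION

Learning on graphs usually maps several features per node to several new features per node. The convolution for this setting is the multi-channel graph convolution (MCGC), which applies a separate feature transformation to each graph frequency (Bruna et al., 2014; Anonymous, n.d.). It can map a generic input to any output (Roth & Liebig, 2025), but it operates on $n$ dense edge relations. Anonymous (n.d.) therefore proposed localized MCGCs, which use a few learned relations supported on the edges, and instantiated them as the multi-channel graph isomorphism network (MC-GIN). In their central experiment, one such layer fits a random target almost exactly with two heads, but not with one head or with softmax-normalized weights.

Existing theory does not say when localization preserves universality. It provides injectivity on multisets, pairwise linear independence of node representations (Roth & Liebig, 2025), and lower bounds on their rank (Roth et al., 2024; Roth, 2026). Counting parameters gives a necessary number of heads. However, the layer is bilinear, and a system of real quadratic equations can have more unknowns than equations and still be unsolvable. For related models, interpolation theorems typically match the parameter count only up to a constant factor (Baum, 1988; Mahdavi et al., 2024; Madden & Thrampoulidis, 2024).

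We show that on sparse graphs the count is asymptotically attained, for all real targets. Our contributions are:

- On every graph, a Hall-type condition determines the number of heads up to a factor of two (Section 3).
- On every sparse graph, we determine the sharp threshold for universality. The proof uses the identity $\xi\wedge\xi=0$ to construct a layer that outputs zero while almost all of its parameters remain effective (Section 3.1).
- We obtain the sharp threshold for softmax heads as well, and extend the construction to gradient flow and to deep residual networks (Sections 3.1 and 3.2).
- On random directed graphs with superlogarithmic degree, the same count is the sharp threshold for fitting an open set of targets, with no sparsity assumption (Section 4).

## 2 PRELIMINARIES

Let $\mathcal G$ be a graph on $n$ nodes. It may be directed, have self-loops, or be disconnected, so a finite training set of graphs counts as one graph. Node $i$ receives messages from a nonempty set $N_i$ of neighbors. We write $\delta_i=|N_i|$ and $N(S)=\bigcup_{i\in S}N_i$, and let $\Delta$ be the largest in-degree or out-degree. The input $X\in\mathbb R^{n\times d}$ has rows $x_j$, and the target is $Y\in\mathbb R^{n\times c}$. Unit vectors are denoted by $e_i$, and $e_i\otimes y$ is the matrix with $y$ in row $i$ and zeros elsewhere. We set $t_+=\max(t,0)$.

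### 2.1 Localized Multi-Channel Graph Convolutions

A layer with $k$ heads computes

$$\Phi_X(\theta)=\sum_{m=1}^kA^{(m)}XW^{(m)},\qquad A^{(m)}_{ij}=0\ \text{ for } j\notin N_i, \tag{1}$$

where $\theta$ collects the edge weights and the matrices $W^{(m)}\in\mathbb R^{d\times c}$. The MC-GIN sets $A^{(m)}_{ij}=f(x_i,x_j)_m$ for a multi-layer perceptron $f$. If the rows of $X$ are distinct, a sufficiently wide $f$ can produce any edge weights, so we treat them as free. Like the MC-GIN, we do not enforce a condition on dominant eigenvectors. In a *softmax layer*, row $i$ of each $A^{(m)}$ is positive on $N_i$ and sums to one.

**Definition 2.1.** (Universality) The layer is *universal* for $X$ if the image of $\Phi_X$ is $\mathbb R^{n\times c}$. It is *locally universal* if the image has nonempty interior.

### 2.2 Jacobians and the Factor of Two

Put $Z=[A^{(1)}X,\dots,A^{(k)}X]$ and $E_i=\operatorname{span}\{x_jW^{(m)}:j\in N_i,\ m\le k\}$. The Jacobian of $\Phi_X$ has image

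$$\{ZH:H\in\mathbb R^{kd\times c}\}+\sum_ie_i\otimes E_i. \tag{2}$$

The first term comes from varying the feature transformations, and the second from varying the edge weights. We use three standard facts.

**(F1)** A polynomial map has an image with nonempty interior if and only if its Jacobian is onto somewhere. Otherwise the image lies in a proper algebraic set, so almost every target has positive distance from it.

**(F2)** Suppose a matrix depends polynomially on a point of an affine space. If it has full row rank at one point, it has full row rank almost everywhere. Finitely many such conditions can therefore be verified at different points.

**(F3)** Call $\theta$ a *regular zero* if $\Phi_X(\theta)=0$ and the Jacobian at $\theta$ is onto. A regular zero implies universality, because the image then contains a neighborhood of zero and is closed under scaling. This device is familiar from control theory (Agrachev & Sachkov, 2004).

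The usual way to pass from an open set of targets to all targets is to subtract two copies of the model (Blekherman & Teitler, 2015; Madden & Thrampoulidis, 2024). This doubles the number of heads. A sharp threshold requires avoiding that loss.

## 3 UNIVERSAL LOCALIZED CONVOLUTIONS

We begin with arbitrary graphs. A node with many neighbors can be fitted by its own edge weights, and the remaining nodes must share the feature transformations.

**Theorem 3.1.** *(Every graph, up to a factor of two.) Let $S_k=\{i:k\min(d,\delta_i)<c\}$, and let $h$ be the least $k$ such that*

$$k\min(d,|N(S)|)\ge|S|\qquad\text{for all }S\subseteq S_k. \tag{3}$$

*Suppose that any $d$ or fewer rows of $X$ are linearly independent. If $k\ge h$, the layer attains almost every target. If $k<h/2$, it is not locally universal. If the inequality in (3) holds for all sets of nodes, it is universal.*

*Proof.* Let $V_i=\operatorname{span}\{x_j:j\in N_i\}$. Row $i$ of $Z$ can be any vector in $\mathbb R^k\otimes V_i$. Rado's theorem (Rado, 1942) states that one can select linearly independent vectors, one from each of finitely many subspaces, if and only if every $r$ of the subspaces span dimension at least $r$. Our subspaces with $i\in S$ span dimension $k\min(d,|N(S)|)$. Under (3), we can thus make the rows of $Z$ in $S_k$ independent. The linear map from the $W^{(m)}$ to the output rows in $S_k$ is then onto. Applied to all nodes, this proves the last claim.

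For almost all $W^{(m)}$, we also have $E_i=\mathbb R^c$ for every $i\notin S_k$. Such transformations still attain almost every target on $S_k$, and each other row can then be fitted by its own edge weights. This proves the first claim for $k=h$. Additional heads can be set to zero.

Conversely, let the layer be locally universal and let $S\subseteq S_{2k}$. The output rows in $S$ depend only on the corresponding rows of $Z$ and on the restrictions of the $W^{(m)}$ to $\sum_{i\in S}V_i$. Hence

$$|S|c\le |S|c/2+kc\min(d,|N(S)|).$$

This is (3) for $2k$ heads, so $h\le2k$. □

On a $\delta$-regular graph with $\delta\le d$, we get $h=\lceil\min(n/d,\,c/\delta)\rceil$. The two terms correspond to solving only for the feature transformations or only for the edge weights. Next, we show that their capacities add.

### 3.1 The Sharp Threshold

Let $\kappa>0$ be the unique solution of

$$\sum_{i=1}^n\left(1-\frac{\kappa\delta_i}{c}\right)_+=\kappa d. \tag{4}$$

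On a $\delta$-regular graph, this reads $1/\kappa=d/n+\delta/c$. Let $\kappa_{\rm soft}$ solve (4) with $\delta_i-1$ in place of $\delta_i$.

We will split the Jacobian into small blocks by specialization, a technique used for secant varieties (Abo et al., 2009). The following lemma handles one block.

**Lemma 3.2.** *(Sharing $\ell$ rows.) Let $u_1,\dots,u_t\in\mathbb R^\ell$ be such that any $\ell$ or fewer are independent. Let $\nu_i\ge0$ be integers with $\sum_i(c-\nu_i)_+\le\ell c$. There are subspaces $E_i'\subseteq\mathbb R^c$ with $\dim E_i'\le\nu_i$ such that, for all $y_1,\dots,y_t\in\mathbb R^c$, some $H\in\mathbb R^{\ell\times c}$ satisfies $y_i-u_iH\in E_i'$ for every $i$.*

*Proof.* Arrange the $c$ channels in a circle, and lay intervals $Q_i$ of lengths $(c-\nu_i)_+$ consecutively around it. Each channel is covered at most $\ell$ times. Let $E_i'$ be the coordinate subspace outside $Q_i$. Each column of $H$ must then satisfy at most $\ell$ independent linear equations. □

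**Theorem 3.3.** *(Sharp threshold for universality.) Let $T\ge10$ be an integer.*

*(a) If $k<\kappa$, the layer is not locally universal for any $X$.*

*(b) Suppose that $d\ge\Delta^2T^5$ and*

$$k\ge\left(1+\frac{10}{T}\right)\kappa+\Delta^2T^4. \tag{5}$$

*Then, for almost every $X$, the layer has a regular zero and is universal.*

*(c) Let $\mathcal G$ be undirected, with a self-loop and another neighbor at every node. A softmax layer with $k<\kappa_{\rm soft}$ is not locally universal. If $d\ge\Delta^2T^5$ and (5) holds for $\kappa_{\rm soft}$, a softmax layer with $k+1$ heads is universal for almost every $X$.*

*Proof.* For (a), let $S=\{i:k\delta_i<c\}$. The output rows in $S$ depend on $k\sum_{i\in S}\delta_i+kdc$ parameters. By (4), this is less than $|S|c$. A softmax row has only $\delta_i-1$ free weights per head, which gives the lower bound in (c).

We construct regular zeros in two settings at once. For (b), put $\delta_i'=\delta_i$. For (c), put $\delta_i'=\delta_i-1$, write $\kappa$ for $\kappa_{\rm soft}$, and consider signed edge weights whose rows sum to zero. In that setting, $E_i$ is spanned by the vectors $(x_j-x_{j'})W^{(m)}$ with $j,j'\in N_i$. We convert these weights to softmax weights in Step 6. In both settings, $\delta_i\le2\delta_i'$.

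**Step 1: Anchors and loads.** Give each node an *anchor* $v_i=\sum_{j\in N_i}a_{ij}x_j$, regarded as a linear form in the rows of $X$. For (b), take the feature vector of one neighbor. For (c), root a spanning tree in each component and take $v_i=x_i-x_{{\rm parent}(i)}$. A root uses the anchor of one of its children. In both settings, distinct anchors are linearly independent forms, and at most $\Delta$ nodes share an anchor.

The *load* of node $i$ is $w_i=(1-\kappa\delta_i'/c)_+$. The loads sum to $\kappa d$. Call a node *active* if $w_i\ge1/T$.

**Step 2: Packing nodes into cells.** Put $s=\Delta T^3$. By setting surplus heads to zero, we may assume that $k=B\Delta^2T^4\ge(1+10/T)\kappa$ for an integer $B\ge1$. Since $T\ge10$,

$$(1-5/T)k\ge\kappa. \tag{6}$$

Divide the heads into $\Delta T$ *families*, each consisting of $B$ *clusters* of $s$ heads. A head is now indexed by a cluster $b$ and a position $m\le s$.

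Reserve $s$ input channels for each family $r$. The restriction of a feature vector $x$ to these channels is its *key* $\xi^r(x)\in\mathbb R^s$. From the remaining channels, form $\Lambda=\lfloor(d-\Delta^2T^4)/T\rfloor$ disjoint *value blocks* of length $T$. Then $\Lambda T\ge(1-2/T)d$. A *cell* is a pair of a head and a value block.

We assign the active nodes to cells so that:

- nodes with the same anchor use the same value block and different families;
- nodes in the same cell have disjoint neighborhoods and total load at most $T$.

To do so, process the anchors one at a time, keeping a current value block. Call a cell *full* if its load exceeds $T-1$. Before processing an anchor, move to the next block if at least $(1-2/T)k$ cells of the current block are full.

When we place a node $i$, fewer than $(1-2/T)k$ cells of the current block were full before its anchor was started. At most $k/T$ cells belong to families already used for that anchor, and these include any cells filled since. At most $\Delta^2\le k/T$ cells contain a node whose neighborhood meets $N_i$. At least one of the $k$ cells therefore remains available.

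The value blocks cannot run out. Otherwise, the total load would exceed

$$\Lambda(T-1)(1-2/T)k\ge(1-5/T)kd\ge\kappa d.$$

**Step 3: A zero for every input.** Let $r(b)$ be the family of cluster $b$, and let $(b_i,m_i)$ be the head assigned to an active node $i$. For each cluster, take a linear map $R_b:\bigwedge^2\mathbb R^s\to\mathbb R^c$. Define

$$xW^{(b,m)}=R_b\big(\xi^{r(b)}(x)\wedge e_m\big),\qquad A^{(b,m)}_{ij}=\mathbf 1[b=b_i]\;\xi^{r(b)}(v_i)_m\;a_{ij}.$$

Inactive nodes receive zero edge weights. For an active node, put $\xi=\xi^{r(b_i)}(v_i)$. Its output is

$$\sum_{m=1}^s\xi_m\,R_{b_i}(\xi\wedge e_m)=R_{b_i}(\xi\wedge\xi)=0.$$

We thus have a zero for every pair $(X,R)$, and its Jacobian depends polynomially on $(X,R)$. By (F2), it suffices to find one pair for which this Jacobian is onto.

**Step 4: Decoupling the cells.** Call node $j$ *frozen in family $r$* if $j\in N_i$ for an active node $i$ assigned to that family. Each node is frozen in at most $\Delta$ families.

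The anchors used in one family are distinct and involve only frozen nodes. We can therefore fix the frozen keys so that $\xi^{r(b_i)}(v_i)=e_{m_i}$ for every active $i$. We also require $v_i$ to vanish on all value blocks except its own, where we denote its entries by $u_i\in\mathbb R^T$. These conditions define an affine space $\mathcal P$ of pairs $(X,R)$. On $\mathcal P$, the unfrozen keys, the maps $R_b$, and the vectors $u_i$ of distinct anchors can all be chosen independently.

On $\mathcal P$, an active node aggregates $v_i$ in its assigned head and zero in all other heads. Fix a cell, and vary the $T$ corresponding rows of its head's feature transformation by $H\in\mathbb R^{T\times c}$. This changes output row $i$ by $u_iH$ if $i$ belongs to the cell, and changes no other row. By (2), the Jacobian is onto if:

- for each cell, the tuples $(u_iH+y_i)_i$ with $y_i\in E_i$ cover all targets on that cell;
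- for each inactive node, $E_i=\mathbb R^c$.

Each is a polynomial rank condition on $\mathcal P$. By (F2), we may verify them one at a time, at different points of $\mathcal P$.

**Step 5: One cell.** Let $g$ be the node set of a cell, or a single inactive node. Then $|g|\le T^2$, so $|N(g)|\le s/T$. In each family, give the unfrozen nodes of $N(g)$ distinct keys among $e_1,\dots,e_{s/T}$.

Within a family $r$, the bivectors $\xi^r(x_j)\wedge e_m$, for unfrozen $j\in N(g)$ and $m>s/T$, are linearly independent. By choosing the $R_b$, we can therefore prescribe all corresponding messages $x_jW^{(b,m)}$ independently. In the zero-sum setting, we use their differences from one unfrozen neighbor of each node in each family. The neighborhoods in $g$ are disjoint, so each $i\in g$ has its own $\nu_i$ freely prescribable vectors in $E_i$, where

$$\nu_i\ge Bs\left(1-\frac1T\right)(\Delta T\delta_i'-\Delta\delta_i)\ge\left(1-\frac3T\right)k\delta_i'\ge\frac{\kappa\delta_i'}{1-1/T}.$$

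The last inequality follows from (6).

For an inactive node, $\kappa\delta_i'>(1-1/T)c$. Hence $\nu_i\ge c$, and we can arrange $E_i=\mathbb R^c$. For a cell,

$$\sum_{i\in g}(c-\nu_i)_+\le c\sum_{i\in g}w_i\le Tc.$$

The anchors of the cell are distinct, so we can choose the $u_i$ in general position. We then prescribe the messages so that $E_i$ contains the subspace $E_i'$ from Lemma 3.2 with $\ell=T$. This verifies the conditions of Step 4. A regular zero thus exists for almost every $X$, and (F3) gives universality in both settings.

**Step 6: Softmax weights.** Write the target as $Y=\sum_mA^{(m)}XW^{(m)}$ with zero row sums, and let $P$ be mean aggregation over the $N_i$. For small $\eta>0$, each $P+\eta A^{(m)}$ is row-stochastic and positive on the edges. The identity

$$Y=\sum_{m=1}^k(P+\eta A^{(m)})X\frac{W^{(m)}}{\eta}+PX\left(-\sum_{m=1}^k\frac{W^{(m)}}{\eta}\right)$$

represents $Y$ with $k+1$ softmax heads. □

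Taking $T=\lfloor(\min(d,\kappa)/\Delta^2)^{1/5}\rfloor$ shows that the least number of heads for universality is

$$k^*=(1+o(1))\,\kappa\qquad\text{whenever }\Delta^2=o(\min(d,\kappa)).$$

To first order, the answer depends on the graph only through its degree sequence.

Small values of $\kappa$ are covered by Theorem 3.1, since $\max(\Delta,\lceil n/d\rceil)$ heads always suffice and $\kappa=(1-o(1))n/d$ when $\kappa\Delta=o(c)$. Consequently, if $\Delta^2=o(d)$ and $\Delta^3=o(c)$, then $\kappa\le k^*\le(1+o(1))\kappa+\Delta$ for graphs of every size.

All softmax heads share the constant vector as a dominant eigenvector. Anonymous (n.d.) proposed this as the reason for their weaker fits. Part (c) shows that it does not obstruct universality. In the sparse regime, softmax heads with self-loops have the same asymptotic threshold as unrestricted heads without self-loops.

### 3.2 Optimization and Depth

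The regular zero $\theta_0$ does not depend on the target, so it can serve as an initialization. Convergence then follows from the lazy training argument of Chizat et al. (2019).

**Corollary 3.4.** *(Gradient flow.) In the setting of Theorem 3.3(b), fix any $Y$. For all sufficiently large $\lambda$, gradient flow on $\frac12\|\Phi_X(\theta)-Y\|_F^2$ started at $\lambda\theta_0$ converges exponentially to an exact fit.*

*Proof.* Choose $\rho,\sigma>0$ such that the Jacobian $J$ satisfies $\|J^\top y\|\ge\sigma\|y\|$ within distance $\rho$ of $\theta_0$. Since $J$ is linear in $\theta$, the bound becomes $\lambda\sigma$ within distance $\lambda\rho$ of $\lambda\theta_0$. In this ball, the residual $y=\Phi_X(\theta)-Y$ satisfies

$$\frac{d}{dt}\|y\|=-\frac{\|J^\top y\|^2}{\|y\|}\le-\lambda\sigma\|\dot\theta\|\le-\lambda^2\sigma^2\|y\|.$$

The path therefore has length at most $\|Y\|_F/(\lambda\sigma)$. For large $\lambda$, it never leaves the ball. □

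The heads can also be spread over several layers, down to one head per layer.

**Corollary 3.5.** *(Depth replaces heads.) Let $c=d$, $X_0=X$, and*

$$X_l=X_{l-1}+\sum_{m=1}^kA^{(l,m)}X_{l-1}W^{(l,m)}\qquad(1\le l\le L).$$

*Let the output be $\gamma(X_L-X_0)$ with a learnable scalar $\gamma$. If the hypotheses of Theorem 3.3(b) hold with $Lk$ in place of $k$, this network is universal for almost every $X$. On regular graphs, universality requires $Lk\ge\kappa-1$.*

*Proof.* Multiply every feature transformation by $\eta$. Then $(X_L-X_0)/\eta$ is a polynomial in $(\eta,\theta)$, which at $\eta=0$ equals (1) with $Lk$ heads. By the implicit function theorem, it still has a regular zero for small $\eta>0$. Scaling by $\gamma$ gives every target. On a $\delta$-regular graph, the network has $Lk(n\delta+d^2)+1$ parameters, and this must be at least $nd$. □

## 4 FUNCTION APPROXIMATION ON RANDOM GRAPHS

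The experiment of Anonymous (n.d.) uses a random graph, $c=d$, and very few heads. Theorem 3.3 does not cover the regime in which $k$ is fixed and the degree is proportional to $d$. We now show that the same count governs local universality there.

The proof adapts the symmetry and sharp-threshold method developed for erasure codes (Kudekar et al., 2017; Kumar et al., 2016). For one head, the rank problem is closely related to the tensor matroids of Brakensiek et al. (2024).

We use the following inequality of Talagrand (1994). Let $g(p)$ be the probability of an increasing event on independent Bernoulli($p$) coordinates, and let $\iota(p)$ be the largest probability that a given coordinate is pivotal. On each compact subinterval of $(0,1)$,

$$g'(p)\ge C\,g(p)(1-g(p))\log(1/\iota(p)), \tag{7}$$

where $C>0$ depends only on the interval.

**Theorem 4.1.** *(Random graphs.) Include each of the $n^2$ directed edges independently with probability $p$, where $np/\log n\to\infty$. Let $c=d$ and $k$ depend arbitrarily on $n$, and fix $\varepsilon>0$. With probability tending to one:*

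*(a) If $k(np/d+d/n)\le1-\varepsilon$, the layer is not locally universal for any $X$.*

*(b) If $k(np/d+d/n)\ge1+\varepsilon$, it is locally universal for almost every $X$. If also $k=1$, it attains almost every real target.*

*Proof.* With high probability, all in-degrees and out-degrees are $(1+o(1))np$, and there is a permutation $\pi$ with $\pi(i)\in N_i$ (Erdős & Rényi, 1964). Part (a) follows by counting parameters.

For (b), pass to a subsequence on which $knp/d\to\alpha$ and $kd/n\to\beta$, allowing infinite limits. If $\alpha>1$ or $kd\ge n$, Theorem 3.1 applies. We may thus assume that $kd<n$, that $\alpha,\beta\in(0,1]$, and that $\alpha+\beta>1$. We may also assume that $k$ is constant or tends to infinity. By (F1) and (F2), local universality follows from one pair $(X,\theta)$ with a surjective Jacobian.

**Case 1: $k\to\infty$.** Here $np=o(d)$ and $p\to0$. Fix positive integers $\ell,t$ with $1-\alpha<\ell/t<\beta$, and split the nodes into $\lceil n/t\rceil$ groups of size at most $t$. By Chernoff bounds, each group has at most $s=\lceil2tnp\rceil$ neighbors. Each node also has $(1-o(1))np$ neighbors shared with no other node of its group.

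Reserve $s=o(d)$ key channels and form value blocks of length $\ell$ from the rest. There are $(\beta-o(1))n/\ell$ cells, so each group can have its own. Node $i$ puts weight one on $\pi(i)$ in the head of its cell, and zero elsewhere. Let the $W^{(m)}$ vanish outside the key rows, and let $x_{\pi(i)}$ vanish on all value blocks except that of $i$.

As in Step 4 above, the groups can now be checked separately. For one group, give its neighbors distinct unit vectors as keys. Each node then has $(\alpha-o(1))d$ freely prescribable messages of its own. Since $t(1-\alpha)<\ell$, Lemma 3.2 applies.

**Case 2: $k=1$ and $\beta=1$.** Take $X$ in general position, $W=I$, and the permutation matrix of $\pi$ as $A$. For each $j$, at most $d$ nodes $i$ have $j\notin N_i$, and the corresponding rows of $Z$ are independent. Hence (2) contains $\mathbb R^n\otimes x_j$ for every $j$, and these spaces span $\mathbb R^{n\times d}$.

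**Case 3: $k$ is constant and $\beta/k<1$.** Now $p\to\alpha\beta/k^2$. Put $p_*=(1-\beta)\beta/k^2$, and fix $p_*<p_1<p_2$ and $\eta>0$ with $p_2+2\eta<\alpha\beta/k^2$. We can couple the graph to contain three independent random edge sets $G_0,S,G_1$ of densities $\eta,p_2,\eta$.

*A symmetric base point.* We partition the receivers into sets $I_q$ and the senders into sets $J_q$, with $|I_q|=|J_q|$ and $I_q\times J_q\subseteq G_0$. All blocks have size $t$, except the last, whose size lies between $t$ and $2t$.

For fixed $t$, this is possible with high probability. Fix the $I_q$ and fill the last $J_q$ greedily. Split the other senders into $t$ equal parts, and match each part to the remaining blocks. Each matching takes place in a random bipartite graph of constant density. We may therefore let $t\to\infty$ sufficiently slowly.

Choose $X$, the $W^{(m)}$, and edge weights supported on $\bigcup_qI_q\times J_q$ with algebraically independent entries. By Rado's theorem, any $kd$ rows of $Z$ are independent. Let $U_j=\operatorname{span}_m\{x_jW^{(m)}\}$, which has dimension $k$, and put

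$$\mathcal L(S)=\{ZH:H\in\mathbb R^{kd\times d}\}+\sum_{(i,j)\in S}e_i\otimes U_j.$$

*Almost every edge becomes dependent.* Let $D_{ij}$ be the increasing event that $e_i\otimes U_j$ meets $\mathcal L(S\setminus\{(i,j)\})$ nontrivially. It is independent of whether $(i,j)\in S$.

All ranks are invariant under separate permutations within the $I_q$ and the $J_q$, and under permutations of the block pairs other than the last. Thus $D_{ij}$ has the same probability $g(p')$ for all but $o(n^2)$ pairs when $S$ has density $p'$. The pairs in $S$ for which $D_{ij}$ fails contribute a direct sum modulo $\{ZH\}$. Therefore

$$k(1-o(1))n^2p'(1-g(p'))\le(n-kd)d.$$

In particular, $g(p_1)\ge1-p_*/p_1-o(1)$ is bounded away from zero.

Under the symmetries fixing $(i,j)$, every other pair has an orbit of size at least $t-1$. For an increasing event, Bessel's inequality bounds the sum of squared pivotal probabilities by $1/(p'(1-p'))$. Hence $\iota=O(t^{-1/2})$ on $[p_1,p_2]$, and integrating (7) gives $g(p_2)\to1$.

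Let $F_i=\{y:e_i\otimes y\in\mathcal L(S)\}$. By Markov's inequality, with high probability all but $o(n)$ of the $F_i$ meet all but $o(n)$ of the $U_j$ nontrivially. Call these nodes $i$ *good*.

*Good nodes have bounded codimension.* Every nontrivial combination $W(\gamma)=\sum_m\gamma_mW^{(m)}$ has rank at least $d-k+1$. Indeed, matrices of corank at least $k$ form a cone of codimension $k^2$, which a generic $k$-dimensional subspace meets only at zero.

Suppose a subspace $F$ of codimension $r$ meets $U_j$ nontrivially for $M$ indices $j$. For each of them, $x_jW(\gamma_j)\in F$ for some projective vector $\gamma_j$. Given $F$ and $\gamma_j$, this confines $x_j$ to codimension at least $r-k+1$. The subspace $F$ is described by at most $rd$ parameters, and each $\gamma_j$ by $k-1$. Counting transcendence degrees over $\mathbb Q(W)$ gives

$$Md\le rd+M(k-1)+M(d-r+k-1).$$

Thus $r(1-d/M)\le2k-2$. For a good node, $d/M\to\beta/k<1$, so $r=O(1)$.

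*Completing the rank.* The matrix $W^{(1)}$ is invertible, so a proper subspace contains fewer than $d$ of the vectors $x_jW^{(1)}$. Modulo a good $F_i$, subsets of these vectors span at most $(n+1)^r$ different proper subspaces. The messages supplied to $i$ by $G_1$ therefore fail to span $\mathbb R^d/F_i$ with probability at most $(n+1)^r(1-\eta)^{n-d}$.

By a union bound, (2) contains $e_i\otimes\mathbb R^d$ for every good node. The remaining $o(n)$ rows of $Z$ are independent, so the Jacobian is onto.

**One head.** It remains to treat almost every target when $k=1$ and $d<n$. A surjective Jacobian implies that every $Y$ outside a proper algebraic set has a complex representation $Y=AXW$. Take such a real $Y$ of rank $d$. Then $W$ is invertible. The equation $AX=YV$ is a real linear system in $(A,V)$, and $\det V$ does not vanish identically on its complex solutions. It therefore has a real solution with $V$ invertible, which gives $Y=AXV^{-1}$. □

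The experiment of Anonymous (n.d.) has $n=64$, $d=32$ and $p=0.05$, so $k(np/d+d/n)=0.6k$. The threshold lies between one and two heads, where the reported error falls from about $10^{-2}$ to about $10^{-8}$. This agrees with Theorem 4.1, although that experiment is finite and uses an undirected graph.

## 5 CONCLUSION

We determined how many sparse edge relations are needed to keep the universality of the multi-channel graph convolution. On sparse graphs, the capacities of the edge weights and the feature transformations add, and every real target is attained at the resulting threshold. Softmax normalization costs one neighbor per node, and residual depth can replace heads.

The results concern fitting a given input with free edge weights. They do not bound the size of the network producing those weights, and they do not address generalization. The constants in Theorem 3.3 are large. On dense random graphs with at least two heads, we obtain an open set of targets at the sharp threshold. Whether almost every real target is attained there remains open, as does the undirected version of Case 3.

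## REFERENCES

H. Abo, G. Ottaviani, and C. Peterson. Induction for secant varieties of Segre varieties. *Trans. Amer. Math. Soc.*, 361, 2009.

A. Agrachev and Y. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.

Anonymous. Multi-channel graph convolutions. Manuscript under double-blind review, n.d.

E. Baum. On the capabilities of multilayer perceptrons. *J. Complexity*, 4, 1988.

G. Blekherman and Z. Teitler. On maximum, typical and generic ranks. *Math. Ann.*, 362, 2015.

J. Brakensiek, M. Dhar, J. Gao, S. Gopi, and Z. Zhang. Rigidity matroids and linear algebraic matroids with applications to matrix completion and tensor codes. Preprint, 2024.

J. Bruna, W. Zaremba, A. Szlam, and Y. LeCun. Spectral networks and locally connected networks on graphs. In *ICLR*, 2014.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. In *NeurIPS*, 2019.

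P. Erdős and A. Rényi. On random matrices. *Publ. Math. Inst. Hungar. Acad. Sci.*, 8, 1964.

S. Kudekar, S. Kumar, M. Mondelli, H. Pfister, E. Şaşoğlu, and R. Urbanke. Reed–Muller codes achieve capacity on erasure channels. *IEEE Trans. Inf. Theory*, 63, 2017.

S. Kumar, R. Calderbank, and H. Pfister. Beyond double transitivity: Capacity-achieving cyclic codes on erasure channels. In *IEEE Information Theory Workshop*, 2016.

L. Madden and C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. *SIAM J. Math. Data Sci.*, 6, 2024.

S. Mahdavi, R. Liao, and C. Thrampoulidis. Memorization capacity of multi-head attention in transformers. In *ICLR*, 2024.

R. Rado. A theorem on independence relations. *Quart. J. Math.*, 13, 1942.

A. Roth. Towards understanding and avoiding limitations of convolutions on graphs. arXiv:2602.04709, 2026.

A. Roth, F. Bause, N. Kriege, and T. Liebig. Preventing representational rank collapse in MPNNs by splitting the computational graph. arXiv:2409.11504, 2024.

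A. Roth and T. Liebig. What can we learn from MIMO graph convolutions? arXiv:2505.11346, 2025.

M. Talagrand. On Russo's approximate zero-one law. *Ann. Probab.*, 22, 1994.
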